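# Local Inference in Additive Models without Sparsity: The Condition Number Enters the Minimax Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Zhang construct confidence intervals for the derivative $f_1'(x_0)$ in a sparse additive model with pairwise Gaussian covariates and a linear Gaussian exposure model. We ask what can be inferred if these design conditions are kept and all sparsity and nuisance smoothness conditions are removed. We assume that $f_1$ is locally twice differentiable and that the response has bounded fourth moments, and we allow the error law to depend on the covariates. Let $\kappa$ bound the condition number of the correlation matrix, and let $p\ge n^{13}$ with $\log p=n^{o(1)}$. Then a single derivative cannot be estimated consistently, whereas a second difference of derivatives can be estimated at the univariate rate $n^{-1/5}$. For a difference of two derivatives, the minimax exponent depends on $\kappa$. The rate is $n^{-1/5}$ if $\kappa\le7$, it lies between $n^{-20/\sqrt\kappa}$ and $n^{-1/(3\sqrt\kappa)}$ for larger $\kappa$, and so it is polynomially slower than $n^{-1/5}$ if $\kappa>10^4$. This dependence disappears under joint Gaussianity. There the minimax rate for the difference is $n^{-1/5}+\sqrt{\log p/n}$ for every $\kappa>1$, provided $p\ge n^5$ and $\log p=o(n)$.

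*Keywords:* High dimension; Dense nuisance; Derivative; Pairwise Gaussian design; Condition number; Minimax lower bound.

# 1 Introduction

Additive models allow the effect of an exposure to vary with its level while many other covariates are adjusted for. We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$ with

$$\mathbf E(Y\mid X)=f_1(X_1)+\sum_{j=2}^pf_j(X_j),\qquad \mathbf Ef_j(X_j)=0\ \text{ for }j\ge2. \tag{1}$$

The exposure is $X_1$, and its effect at level $x_0$ is $f_1'(x_0)$.

Guo and Zhang [9] estimate this effect at the univariate rate $n^{-1/5}$ with a decorrelated local linear estimator. Their high-dimensional result, Theorem 5, rests on two kinds of conditions. The design conditions say that $X$ is pairwise Gaussian and sub-Gaussian with a well-conditioned covariance matrix, and that $X_1=X_{-1}^\top\gamma+\delta$ with independent Gaussian $\delta$. The complexity conditions restrict $\gamma$ and the set $\mathcal S$ of nonzero components. For twice differentiable components they include $\|\gamma\|_0|\mathcal S|\ll n^{7/5}$, $\|\gamma\|_0\ll n$ and $|\mathcal S|\ll n^{4/5}$, up to logarithms.

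We study how far the design conditions alone can go. The targets are the contrasts

$$\theta(f_1)=\sum_{i=1}^Jc_if_1'(x_i),$$

with fixed distinct points $x_i$ and fixed nonzero coefficients $c_i$. The *order* of $\theta$ is the smallest integer $r$ with $\theta(x^r)\ne0$. A single derivative has order 1. Two other cases describe the nonlinearity that motivates the model.

**Change in the exposure effect.** The difference $f_1'(x_1)-f_1'(x_2)$ has order 2. It vanishes when $f_1$ is linear, and it equals the effect at $x_1$ when there is no effect at the reference level $x_2$.

**Departure from a quadratic response.** The second difference $f_1'(x-u)-2f_1'(x)+f_1'(x+u)$ has order 3.

## 1.1 Results and Contributions

Let $\kappa>1$ bound the condition number of the design, and suppose that $p\ge n^{13}$ and $\log p=n^{o(1)}$. Under the conditions of Section 3.1, which impose neither sparsity nor smoothness on the nuisance, the minimax rates are as follows.

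| Order | Pairwise Gaussian design | Jointly Gaussian design |
|---|---|---|
| $r=1$ | no consistent estimator | no consistent estimator |
| $r=2$, $\kappa\le7$ | $n^{-1/5}$ | $n^{-1/5}$ |
| $r=2$, $\kappa>7$ | between $n^{-20/\sqrt\kappa}$ and $n^{-1/(3\sqrt\kappa)}$ | $n^{-1/5}$ |
| $r\ge3$ | $n^{-1/5}$ | $n^{-1/5}$ |

The third row is the main finding. Eigenvalue bounds usually affect only the constant in a rate, but here they set the order of the exponent.

The explanation lies in the Hermite expansion. Components of degree $l$ interact through the entrywise power $\Sigma^{\circ l}$ of the correlation matrix. For $l\ge3$, this matrix can be estimated in operator norm without sparsity. For $l=2$, each of its columns can be estimated, so what matters is how widely the first column of its inverse is spread. We construct a design on a tree for which this column retains $\ell_2$ mass $N^{-O(1/\sqrt\kappa)}$ on the $N$ variables of the last level. Confounders attached at that level are undetectable, yet they distort the curvature of $f_1$.

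The contribution has three parts.

1. We prove a lower bound for contrasts of order 2 whose exponent is of order $\kappa^{-1/2}$, using designs that meet all the design conditions above.
2. We give an estimator whose exponent has the same order in $\kappa$. In the setting of the table, it attains the univariate rate when $r\ge3$, and when $r=2$ and $\kappa\le7$.
3. For jointly Gaussian designs with $p\ge n^5$ and $\log p=o(n)$, we show that the minimax rate is $n^{-1/5}+(\log p/n)^{(r-1)/2}$.

## 1.2 Literature Review and Comparison

The closest works are [9] and its published successor [8]. Inference on one component is also developed by Gregory, Mammen and Wahl [6], Lu, Kolar and Liu [16], and Bach et al. [1]. These papers rely on sparse nuisance structure. Wahl [21] dispenses with sparsity but takes $p<n$. Recent work on partially linear models [7] improves on the usual product of nuisance errors, in terms of the accuracy of a nuisance learner. Our estimators do not fit the nuisance regression function, and they do not need a consistent estimator of $\gamma$.

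For linear regression, Cai and Guo [4] show that short confidence intervals require sparsity. Bradic, Fan and Zhu [3] allow dense coefficients when the relevant row of the precision matrix is sparse. The first row of our table is the analogue of these limits, and we do not regard it as new. We know of no earlier counterpart to the other rows.

Several ingredients come from elsewhere. The Hermite analysis of pairwise Gaussian vectors is from [10]. That high-dimensional confounding tends to look linear is in the spirit of Hall and Li [11]. Chebyshev bounds on inverse matrices appear in Demko, Moss and Smith [5], and our tree realizes a tridiagonal matrix of the kind used for lower bounds in optimization [17]. We also use the second moment method [12], marginal integration [15], and a leave-one-out argument for the Lasso related to that of Javanmard and Montanari [14].

## 1.3 Paper Organization and Notations

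Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. Section 5 proves the main lower bound. The remaining proofs are in the Appendix.

Throughout, $n\to\infty$, $p\ge n$, and

$$t=\sqrt{\log p/n}\to0.$$

Fix a compact interval $I$ containing the $x_i$ in its interior. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $\kappa$, $\theta$ and $I$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. We write $\phi$ for the standard normal density and $H_l$ for the orthonormal Hermite polynomials, applied to vectors coordinatewise. The norm $\|\cdot\|$ is the Euclidean norm of a vector, the operator norm of a matrix, or the $L^2$ norm of a random variable.

# 2 Inference without Sparsity

Both estimators average $wY$ over a final subsample, with a weight $w$ built from the other subsamples. To simplify notation we let every subsample have size $n$, which affects only constants.

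## 2.1 Local Weights

Let $k$ be an odd polynomial on $[-1,1]$, zero elsewhere, with $\int uk(u)\,du=1$ and $\int u^lk(u)\,du=0$ for $2\le l\le r$. Put $h=n^{-1/5}$ and

$$K(x)=\sum_ic_ih^{-2}k\big((x-x_i)/h\big).$$

Then $\int K^2\asymp h^{-3}$ and $\int K^4\lesssim h^{-7}$, and $K$ annihilates polynomials of degree below $r$. Taylor's formula gives

$$\Big|\int Kf\Big|\lesssim\sup_I|f^{(l)}|\quad\text{for } l\in\{1,r\},\qquad \Big|\int Kf-\theta(f)\Big|\lesssim h\max_i\sup_{|x-x_i|\le h}|f''(x)-f''(x_i)|. \tag{2}$$

## 2.2 Decorrelation by Hermite Degree

Let $r\ge2$. From the first subsample, compute the empirical means of $X_jX_k$ for $j\ne k$, and soft-threshold them at $A_0t$ for a large constant $A_0$. With ones on the diagonal, this defines a matrix $\widetilde\Sigma$. Set $\widehat G_l=\widetilde\Sigma^{\circ l}$ and

$$v_2\in\arg\min_v\big\{\|\widehat G_2v-e_1\|+t\|v\|_1\big\},\qquad v_l=\widehat G_l^{-1}e_1\quad(l\ge3).$$

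With $k_l=\int KH_l$, the weight is

$$w=\frac{K(X_1)}{\phi(X_1)}+\sum_{l\ge r}k_l\,(v_l-e_1)^\top H_l(X). \tag{3}$$

The estimator $\widehat\theta_{\rm P}$ is the average of $wY$ over the second subsample. It is well defined with probability tending to one, and we set it to zero otherwise.

## 2.3 Decorrelation under Joint Gaussianity

Let $\widehat\Sigma$ be the empirical second moment matrix of the first subsample. Take $\eta=A_1t$ with $A_1=A_1(\kappa)$ large, and compute

$$\widehat\omega\in\arg\min_{\omega_1=1}\Big\{\tfrac12\omega^\top\widehat\Sigma\omega+\eta\|\omega_{-1}\|_1\Big\}. \tag{4}$$

This is the Lasso regression of $X_1$ on $X_{-1}$. For each later observation, set $D=X^\top\widehat\omega+Z$ with a fresh standard normal $Z$.

On the second subsample, let $\widehat\tau$ be the least squares coefficient of $X_1$ on $D$, and define $F=X_1-\widehat\tau D$. Let $\widehat\pi$ be the centered normal density with the empirical second moments of $(X_1,F)$. The estimator $\widehat\theta_{\rm G}$ is the average of $wY$ over the third subsample, where

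$$w=K(X_1)\,\mathbf 1(0\le F\le1)/\widehat\pi(X_1,F).$$

We write $\widehat V$ for the sample variance of $wY$ divided by $n$.

# 3 Theory for Dense Additive Models

## 3.1 Conditions

**(C1)** Every pair $(X_j,X_k)$ is bivariate normal with standard marginals, and the correlation matrix satisfies $\lambda_{\max}(\Sigma)\le\kappa\lambda_{\min}(\Sigma)$.

**(C2)** $X_1=X_{-1}^\top\gamma+\delta$, where $\delta$ is centered Gaussian and independent of $X_{-1}$.

**(C3)** Model (1) holds with square integrable components, $\|f_1\|_{C^2(I)}\le1$, $\mathbf EY^4\le1$, and $\mathbf E(Y^4\mid X_1=x)\le1$ for $x\in I$.

Let $\mathcal P_\kappa$ be the class of laws satisfying (C1)–(C3), and let $\mathcal G_\kappa\subset\mathcal P_\kappa$ consist of those with jointly Gaussian $X$. Condition (C2) is the exposure model of [9, (A3)] without sparsity. It holds automatically for Gaussian $X$.

For a class $\mathcal M$, define

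$$\mathcal R(\mathcal M)=\inf\Big\{\rho:\ \inf_{P\in\mathcal M}P\big(|\widehat\theta-\theta(f_1)|\le\rho\big)\ge0.95\ \text{ for some, possibly randomized, }\widehat\theta\Big\}.$$

This is the smallest half-length of an honest fixed-length confidence interval.

## 3.2 Pairwise Gaussian Designs

**Theorem 1.** *Let $r=2$ and $p\ge n^{13}$. For every fixed $\kappa>1$,*

$$\mathcal R(\mathcal P_\kappa)\gtrsim n^{-1/5}+n^{-20/\sqrt\kappa}.$$

*The bound persists if all components $f_j$, $j\ge2$, are required to be polynomials of degree at most two, and the density of $X$ is required to lie between $1/2$ and $3/2$ times that of $N(0,\Sigma)$.*

In particular, the designs in the lower bound are sub-Gaussian. For the upper bound, put

$$a_\kappa=\operatorname{arccosh}\frac{\kappa+1}{\kappa-1},\qquad b_\kappa=\operatorname{arccosh}\frac{3\kappa+1}{\kappa-1},\qquad\alpha(\kappa)=\frac{a_\kappa}{b_\kappa}.$$

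**Theorem 2.** *Uniformly over laws satisfying (C1) and (C3),*

$$\widehat\theta_{\rm P}-\theta(f_1)=\begin{cases}O_p\big(n^{-1/5}+t^{\alpha(\kappa)}\big),&r=2,\\ O_p\big(n^{-1/5}+t\big),&r\ge3.\end{cases}$$

Since $\cosh b_\kappa=2\cosh a_\kappa+1$, we have $b_\kappa\le a_\kappa+2$. Also $a_\kappa=2\operatorname{artanh}(\kappa^{-1/2})\ge2/\sqrt\kappa$. Hence $\alpha(\kappa)\ge1/(1+\sqrt\kappa)$. Direct evaluation gives $\alpha(7)=0.403\ldots>2/5$. As the classes increase with $\kappa$, we obtain the following.

**Corollary 1.** *Let $r=2$, $p\ge n^{13}$ and $\log p=n^{o(1)}$. If $1<\kappa\le7$, then $\mathcal R(\mathcal P_\kappa)\asymp n^{-1/5}$. If $\kappa>7$, then*

$$n^{-20/\sqrt\kappa}\lesssim\mathcal R(\mathcal P_\kappa)\lesssim n^{-1/(3\sqrt\kappa)}.$$

## 3.3 Jointly Gaussian Designs

**Theorem 3.** *Let $r\ge1$, $\kappa>1$ and $p\ge n^5$. Then*

$$\mathcal R(\mathcal G_\kappa)\asymp n^{-1/5}+t^{r-1},$$

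*and $\widehat\theta_{\rm G}$ attains this rate. Suppose in addition that $t^{r-1}=o(n^{-1/5})$, that $\operatorname{Var}(Y\mid X)\ge c$, and that $f_1''$ has a fixed modulus of continuity on $I$. Then, along any sequence of such laws in $\mathcal G_\kappa$,*

$$\widehat V^{-1/2}\big(\widehat\theta_{\rm G}-\theta(f_1)\big)\xrightarrow{d}N(0,1).$$

Thus, for Gaussian designs with $p\ge n^5$, a difference of derivatives has the univariate rate exactly when $\log p\lesssim n^{3/5}$. Since $\mathcal G_\kappa\subset\mathcal P_\kappa$, Theorems 2 and 3 also give the remaining entries of the table.

# 4 Conclusion and Discussion

Under the design conditions of [9], dense confounding destroys information about the slope of $f_1$, but contrasts of higher order remain estimable. For order 2, the cost is governed by the condition number. The cost also separates pairwise from joint Gaussianity, even though the two give additive functions the same covariance structure.

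Three limitations should be noted. First, we determine the order of the exponent in $\kappa$ but not its exact value, and we locate the loss of the univariate rate only between $\kappa=7$ and $\kappa=10^4$. Second, the lower bounds use error laws that depend on the covariates, and we do not claim them for independent errors. Third, the example behind Theorem 1 has of order $n^3$ nonzero components, so it lies outside the sparse regime of [9].

# 5 Analysis of Hidden Curvature: Proof of Theorem 1

In lower bounds it suffices to verify (C3) with some constant in place of 1, because $Y$ can be rescaled.

The term $n^{-1/5}$ is the classical bound [18], and it holds in $\mathcal G_\kappa$ for every $r$. Take $\Sigma=I_p$, Gaussian errors and zero nuisance. Compare $f_1=0$ with $f_1(x)=ch^2\varphi((x-x_1)/h)$, where $\varphi$ is smooth and compactly supported with $\varphi'(0)\ne0$. The Kullback–Leibler divergence is $O(c^2)$ and the separation is of order $h$.

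We may therefore assume that $\kappa\ge10^4$. Put $\lambda=30/\kappa$.

## 5.1 Two Lemmas

Both lemmas are proved in Appendix A.1. To *plant* a column $\mathbf W\in\mathbb R^n$ in a block of size $q$ means to insert it at a uniformly random position among $q-1$ independent $N(0,I_n)$ columns.

**Lemma 1.** *Let $(\mathcal D,\mathbf W_1,\ldots,\mathbf W_M)$ have law $P$. Suppose that for each $j$ there is a law $Q_j$ under which $\mathbf W_j\sim N(0,I_n)$ is independent of the rest, and that*

$$P(E)\le\ell Q_j(E)+\varepsilon\quad\text{for all events }E. \tag{5}$$

*Plant the columns in $M$ separate blocks of size $q$. Then the law of $\mathcal D$ with these blocks is within total variation distance $M(\varepsilon+\sqrt{\ell/q})$ of the law of $\mathcal D$ with independent standard normal blocks.*

By Markov's inequality, (5) holds for every $\ell$ with $\varepsilon=\{1+\chi^2(P\|Q_j)\}/\ell$.

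The *second chaos* of a centered Gaussian vector is the space of its centered quadratic forms. We use two standard facts [13]. A Gaussian polynomial $R$ of degree at most two satisfies $\mathbf P(|R|>u\|R\|)\le Ce^{-cu}$. Conditional expectation between jointly Gaussian vectors acts on the second chaos as the symmetric tensor square of its action on linear forms.

Put $B=(\log n)^3$, and let $[\,\cdot\,]$ denote clipping to $[-1/4,1/4]$.

**Lemma 2.** *Let $T$ be a Gaussian vector with standard marginals, dimension at most $Cn^3$, and covariance matrix with eigenvalues at least $c$. Let $R$ belong to its second chaos, with $\|R\|\le4$ and $\mathbf E(R\mid T_v)=0$ for all $v$. For large $n$ there is a function $\psi$ with $|\psi|\le1/2$ such that $\mathbf E\{\psi(T)\mid T_v\}=0$ for all $v$. Moreover, both $\psi(T)$ and $[R/B]$ are at negligible $L^2$ distance from $R/B$, uniformly over such $T$ and $R$.*

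## 5.2 The Tree

Let $d$ be the smallest integer with $N=2\cdot4^d\ge n^3$. Consider the rooted tree of depth $d$ in which every non-leaf vertex has four children. Define unit vectors $m_v$ in the Euclidean space indexed by its vertices. Level 0 consists of $m_1=e_{\rm root}$. Level $i\ge1$ contains the two vectors

$$(e_{a'}\pm\sqrt2\,e_a)/\sqrt3$$

for each vertex $a$ at depth $i$, where $a'$ is the parent of $a$. Level $d$ thus has $N$ members.

For the rest of this section, $X$ denotes the core block of covariates

$$X_v=\sqrt{1-\lambda}\;m_v^\top Z+\sqrt\lambda\,\xi_v,$$

where $Z$ and $\xi$ are independent standard normal vectors. The exposure is $X_1$.

Let $\Pi_i$ be the coordinate projection onto depth $i$. Then

$$\sum_{v\in\text{level }i}m_vm_v^\top=\tfrac83\Pi_{i-1}+\tfrac43\Pi_i\qquad(i\ge1). \tag{6}$$

Hence $\|\sum_vm_vm_v^\top\|\le4$, and the spectrum of $\Sigma_X=\operatorname{Cov}(X)$ lies in $[\lambda,4]$.

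Write $G=\Sigma_X^{\circ2}=(1-\lambda)^2(G_0+\mu I)$, where $G_0$ is the Frobenius Gram matrix of the $m_vm_v^\top$ and $\mu=(1-\lambda)^{-2}-1$. Let $u_i$ be the indicator of level $i$, normalized to unit length.

The matrices $E_i=2^{-i}\Pi_i$ are orthonormal. By (6), the map $u\mapsto\sum_vu_vm_vm_v^\top$ sends $u_0$ to $E_0$ and $u_i$ to $\sqrt{8/9}\,(E_{i-1}+E_i)$. Moreover, $m_v^\top E_im_v$ depends on $v$ only through its level. So $G_0$ preserves the span of $u_0,\ldots,u_d$, and acts there as $\Delta J_0\Delta$. Here $\Delta=\operatorname{diag}(1,\sqrt{8/9},\ldots,\sqrt{8/9})$, and $J_0$ is tridiagonal with diagonal $(1,2,\ldots,2)$ and off-diagonal entries 1.

Define $\vartheta>0$ by $2\cosh\vartheta=2+9\mu/8$. Then $\vartheta\le\sqrt{9\mu/8}\le\frac53\sqrt\lambda$. The cofactor formula and the three-term recursion for determinants give

$$|u_0^\top G^{-1}u_d|\ge\frac1{\det(J_0+\frac98\mu I)}=\frac{\cosh(\vartheta/2)}{\cosh((d+\frac32)\vartheta)}\ge e^{-(d+1)\vartheta}\gtrsim n^{-19.8/\sqrt\kappa}. \tag{7}$$

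The last step uses $d\le3\log_4n+1$ and $5\sqrt{30}/\log4<19.8$.

## 5.3 The Hidden Covariates

**Quadratic confounders.** Let $O$ be an $N\times N$ matrix of independent fair signs divided by $\sqrt N$, with rows $o_j$. Its norm tends to 2 in probability [22], and convex concentration [19] then gives $\mathbf P(\|O\|>3)\le Ce^{-cN}$. Until Section 5.5, all expectations are conditional on $O$.

Let $\xi_{(d)}$ be the part of $\xi$ on level $d$. With independent standard normal $\zeta_j$, put

$$W_j=\tfrac16o_j^\top\xi_{(d)}+\tfrac{\sqrt{35}}6\zeta_j,\qquad S=N^{-1/2}\sum_{j=1}^NH_2(W_j),\qquad\bar S=\mathbf E(S\mid X).$$

If $\|O\|\le3$, then $\|\operatorname{Cov}(W)\|\le2$, and so $\|S\|\le2$. Also

$$\operatorname{Var}(a^\top X+b^\top W)\ge\|\sqrt\lambda\,a+\tfrac16O^\top b\|^2+\tfrac{35}{36}\|b\|^2\ge\tfrac\lambda2(\|a\|^2+\|b\|^2),$$

where $O^\top b$ is placed on level $d$. In this case the spectrum of $\operatorname{Cov}(X,W)$ lies in $[\lambda/2,6]$.

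The squared correlation of $W_j$ and $X_v$ is $\lambda/(36N)$ on level $d$ and zero elsewhere. The projection of $\bar S$ onto the span of the $H_2(X_v)$ is therefore

$$g=\sum_v\beta_vH_2(X_v),\qquad\beta=\frac\lambda{36}G^{-1}u_d. \tag{8}$$

It does not depend on $O$. The remainder $R=\bar S-g$ lies in the second chaos of $X$ and is orthogonal to every $H_2(X_v)$. It satisfies $\|R\|\le2$ if $\|O\|\le3$.

**The exposure model.** Write $\xi_1=(\xi'+\xi'')/\sqrt2$ with independent standard normal summands. Then

$$X_1=\varsigma T_1+\delta,\qquad\varsigma^2=1-\lambda/2,\qquad\delta=\sqrt{\lambda/2}\,\xi'',$$

where $T_1$ is standard normal and $\delta$ is independent of $T=(T_1,X_{-1})$.

Let $U\sim N(0,I_N)$ satisfy $N^{-1/2}\sum_jU_j=T_1$, with its component orthogonal to $(1,\ldots,1)$ independent of everything else. Keeping only the noise variables gives

$$\operatorname{Var}(a^\top X+bT_1)\ge\lambda\|a_{-1}\|^2+\tfrac\lambda2\{(a_1+b/\varsigma)^2+a_1^2\}\ge\tfrac\lambda6(\|a\|^2+b^2).$$

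Hence the spectrum of $\operatorname{Cov}(X,U)$ lies in $[\lambda/6,5]$.

We retain only the joint law of $(X,U)$ from this description. We couple it to the earlier variables by drawing $U$ *conditionally independently of $(O,\xi,W)$ given $X$*. The variables $T$ and $\delta$ are the functions of $(X,U)$ defined above.

Conditioning on $X$ fixes the linear forms in $X_{-1}$. It maps the residual of $T_1$ given $X_{-1}$ to a multiple of the residual of $X_1$. It retains at least half of that residual's variance, since $\operatorname{Var}(\varsigma T_1\mid X_{-1})\ge\lambda/2=\operatorname{Var}\delta$. It is therefore a bijection from the second chaos of $T$ to that of $X$, with an inverse of norm at most 2.

Let $R^\circ$ be the preimage of $R$. For $v\ne1$, it is orthogonal to $H_2(T_v)=H_2(X_v)$. Also

$$\varsigma^2\,\mathbf E\{R^\circ H_2(T_1)\}=\mathbf E\{R^\circ H_2(X_1)\}=\mathbf E\{RH_2(X_1)\}=0.$$

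Thus $\mathbf E(R^\circ\mid T_v)=0$ for all $v$. When $\|O\|\le3$, let $\psi$ be the function that Lemma 2 provides for $R^\circ$.

**Linear confounders.** Given all previous variables, draw $V\in\mathbb R^N$ with density

$$1+\psi(T)\sin A,\qquad A=N^{-1/2}\sum_jV_j, \tag{9}$$

relative to $N(0,I_N)$. The conditional mean of $\sqrt e\,A$ is then $\psi(T)$.

## 5.4 The Two Models

Fix $O$ with $\|O\|\le3$, and let $\epsilon$ be an independent standard normal variable. Define

$$Y^0=S/B+\sqrt e\,A-\mathbf E\{\psi(T)\mid X\}+\epsilon,\qquad Y^1=S/B+\sqrt e\,A-R/B+\epsilon.$$

Model 0 has response $Y^0$ and the jointly Gaussian covariates $(X,W)$. Model 1 has response $Y^1$ and covariates $(X,U,V)$. Since $W$ and $(U,V)$ are conditionally independent given $X$,

$$\mathbf E(Y^0\mid X,W)=S/B,\qquad\mathbf E(Y^1\mid X,U,V)=g/B+\sqrt{e/N}\sum_jV_j.$$

Both regressions are additive. Their first components are $0$ and $\beta_1H_2/B$. Since $\theta(H_2)\ne0$, (7) and (8) show that the two values of $\theta(f_1)$ differ by at least $cn^{-20/\sqrt\kappa}$.

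We check the design of Model 1. By Lemma 2, $\psi(T)$ has conditional mean zero given any $X_v$ with $v\ne1$. Also $\mathbf E\{\psi(T)\mid U,\delta\}=\mathbf E\{\psi(T)\mid T_1\}=0$. By (9), the vector $V$ is therefore standard normal, independent of each such $X_v$, and independent of $(U,X_1)$.

The design is thus pairwise Gaussian, with condition number at most $30/\lambda=\kappa$. Its density relative to the Gaussian law with the same covariance is (9). Condition (C2) holds because $X_1=\varsigma N^{-1/2}\sum_jU_j+\delta$, and $\delta$ is independent of $(X_{-1},U,V)$.

Finally, $S$ and $R$ are quadratic Gaussian polynomials of bounded norm. Their fourth moments are bounded, also conditionally on $X_1=x\in I$, and the same holds for $A$. So both models satisfy (C3) after a common rescaling.

## 5.5 Indistinguishability

Draw $O$ conditionally on $\|O\|\le3$, and take $n$ observations from either model. Keep the core covariates in fixed positions. Plant the $N$ or $2N$ other columns in separate blocks of size $q\ge p/(3N)$, and fill any remaining positions with independent standard normal columns. This defines two mixtures of $n$-fold products of laws in $\mathcal P_\kappa$. We show that their total variation distance tends to zero.

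Introduce an auxiliary law $P$ for the whole sample. Under $P$, the matrix $O$ is unconditioned, $\psi$ is replaced by $[R^\circ/B]$ in (9), and the response is $Y^1$. For $\|O\|\le3$, Lemma 2 shows that the change in (9) and the shift $Y^0-Y^1$ are negligible in $L^2$. Both models are therefore at negligible total variation distance from the corresponding marginals of $P$.

For each hidden column, define a modification $P'$ of $P$ as follows.

* **Column $V_j$.** Replace $A$ by $A-N^{-1/2}V_j$ in (9) and in the response. By symmetry, (9) remains a density.
* **Column $U_j$.** Generate $U$ first, then $X$ given $U$, and then the other variables. The law of $X$ given $U$ is $N(\nu T_1,\Gamma)$ with $\|\nu\|\le C$ and $\lambda_{\min}(\Gamma)\ge\lambda/6$. Replace $T_1$ by $T_1-N^{-1/2}U_j$ in this mean and in $R^\circ$.
* **Column $W_j$.** Delete the $j$th summand from $S$ and $\bar S$, keeping $g$ fixed. Each of $S$, $R$ and $R^\circ$ changes by $N^{-1/2}$ times a second chaos variable of norm at most 2.

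Suppose that $\|O\|\le3$, which fails with negligible probability. In each case, the standardized Gaussian means that are altered move by at most $CN^{-1/2}$ times the absolute value of a Gaussian polynomial with degree at most two and bounded norm. The same bound holds for the change in the logarithm of (9), because clipping and the sine are Lipschitz and (9) is at least $3/4$.

Outside an event of negligible $P$-probability, each observation therefore contributes at most $N^{-1/2}(\log n)^5$ to $\log(dP/dP')$. Since $N\ge n^3$, it follows that $P(E)\le2P'(E)+\varepsilon_n$ for all $E$, with $\varepsilon_n$ negligible.

In the first two cases, the column is standard normal and independent of the rest under $P'$, and we take $Q_j=P'$. In the third case, $o_j$ enters $P'$ only through $W_j$. Integrate it out, and let $Q_j$ replace $W_j$ by independent noise.

Given $o_j=o$, the likelihood ratio of one observation is $\sum_{l\ge0}6^{-l}H_l(o^\top\xi_{(d)})H_l(W_j)$, by Mehler's formula. For independent rows $o$ and $o'$, this yields

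$$1+\chi^2(P'\|Q_j)=\mathbf E(1-o^\top o'/36)^{-n}\le\mathbf Ee^{n|o^\top o'|}\le2e^{n^2/(2N)}\le3.$$

Thus (5) holds for every hidden column with $\ell=2N\log n$ and $\varepsilon=7/(N\log n)$, and it passes to marginals.

Apply Lemma 1, with $\mathcal D$ consisting of the core covariates and the responses. The two mixtures are then within

$$O\Big(\frac1{\log n}+N^2\sqrt{\frac{\log n}p}\Big)=o(1)$$

of the same law, since $N\le4n^3$ and $p\ge n^{13}$. An honest interval shorter than the separation found in Section 5.4 would distinguish the mixtures with total error at most $0.1$. This is impossible for large $n$. ∎

# A Proof

## A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** First plant only $\mathbf W_j$, and reveal $\mathcal D_j=(\mathcal D,\mathbf W_{-j})$. By (5), $P$ is the sum of a measure of mass at most $\varepsilon$ and a subprobability measure with density $L\le\ell$ relative to $Q_j$.

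Let $\mathbf w_1,\ldots,\mathbf w_q$ be the columns of the block. Take as reference measure the $Q_j$-law of $\mathcal D_j$ with independent noise columns. The subprobability part has density $q^{-1}\sum_iL(\mathcal D_j,\mathbf w_i)$ after planting. It has density $\mathbf E_{Q_j}(L\mid\mathcal D_j)$ if the block is pure noise. The summands are conditionally independent, so the $L^1$ distance is at most $(\mathbf E_{Q_j}L^2/q)^{1/2}\le\sqrt{\ell/q}$.

Replacing block $j$ by noise therefore costs at most $\varepsilon+\sqrt{\ell/q}$ in total variation. Planting or discarding the other columns cannot increase this cost. Replacing the blocks one at a time proves the lemma. ∎

**Proof of Lemma 2.** Put $L=\log n$ and $\mathcal B=\{\max_v|T_v|\le L\}$, and define

$$\psi_0=\big([R/B]-\mathbf E([R/B]\mid\mathcal B)\big)\mathbf 1_{\mathcal B}.$$

Consider either the unconditional law or the law given $T_v=x$, where $|x|\le L$. All correlations are at most $1-c$ in absolute value, so $\mathcal B^c$ has probability at most $Cn^3e^{-cL^2}$.

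We can write $R=T_vR_1+R_2$, where $R_1$ and $R_2$ belong to the first and second chaos of the part of $T$ independent of $T_v$. Under each of the laws considered, $R$ is therefore centered with standard deviation at most $CL$. Hence $|R|>B/4$ has probability at most $Ce^{-cL^2}$. By Cauchy–Schwarz, both $[R/B]$ and $\psi_0$ are at negligible $L^2$ distance from $R/B$ under these laws.

It follows that $z_v(x)=\mathbf E(\psi_0\mid T_v=x)$ is uniformly negligible. It also has mean zero under $\phi$ and vanishes for $|x|>L$. We now remove these conditional means exactly.

Let $\mathcal M_\rho z(x)=\mathbf Ez(\rho x+\sqrt{1-\rho^2}\,Z)$ be the Mehler operator, with $Z$ standard normal. Put $y=\rho(1+|x|)$. Then

$$|\mathcal M_\rho z_v(x)|\le C\|z_v\|_\infty\min(y,L/y). \tag{10}$$

The bound by $y$ holds because $z_v$ is centered, and $N(\rho x,1-\rho^2)$ is within total variation distance $Cy$ of $N(0,1)$. The bound by $L/y$ is trivial if $y\le2L+1$. Otherwise, the support of $z_v$ is reached only when $|Z|\ge y/4$.

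Set $\rho_v=1-\operatorname{Var}(T_v\mid T_{-v})\le1-c$ and $\varphi_v=\sum_{m\ge0}\mathcal M_{\rho_v^m}z_v$. By (10), $\|\varphi_v\|_\infty\lesssim L\|z_v\|_\infty$. The series telescopes to give $\varphi_v-\mathcal M_{\rho_v}\varphi_v=z_v$. The variable

$$\psi_v=\varphi_v(T_v)-\mathbf E\{\varphi_v(T_v)\mid T_{-v}\}$$

therefore has conditional mean $z_v(T_v)$ given $T_v$, and conditional mean zero given any other coordinate. Since $\sum_v\|\psi_v\|_\infty$ is negligible, $\psi=\psi_0-\sum_v\psi_v$ has the required properties. ∎

## A.2 Proof of Theorem 2

Put $G_l=\Sigma^{\circ l}$, $\Lambda=\lambda_{\max}(\Sigma)\in[1,\kappa]$ and $\varrho=1-1/\kappa$. Under (C1), $\mathbf E\{H_l(X)H_m(X)^\top\}=\mathbf 1(l=m)G_l$. For $l\ge1$, the spectrum of $G_l$ lies in $[\Lambda/\kappa,\Lambda]$; see [10]. We also have

$$|\Sigma_{jk}|\le\varrho\quad(j\ne k),\qquad\sum_k\Sigma_{jk}^2\le\Lambda.$$

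Let $\beta_l\in\mathbb R^p$ collect the degree $l$ Hermite coefficients of $f_1,\ldots,f_p$. Then

$$\sum_j\operatorname{Var}f_j(X_j)=\sum_{l\ge1}\|\beta_l\|^2\le\kappa\,\mathbf EY^2\le\kappa. \tag{11}$$

Cramér's inequality $|H_l(x)|\le Ce^{x^2/4}$, the identity $H_l'=\sqrt l\,H_{l-1}$ and (2) give $|k_l|\lesssim\sqrt l$. Moreover, $k_l=0$ for $l<r$.

By Bernstein's inequality, with probability tending to one,

$$|\widetilde\Sigma_{jk}|\le|\Sigma_{jk}|\quad\text{and}\quad|\widetilde\Sigma_{jk}-\Sigma_{jk}|\le2A_0t\quad\text{for all }j,k.$$

Condition on such a first subsample. The matrix $\widehat G_l-G_l$ has zero diagonal, and its other entries are bounded by $2A_0tl|\Sigma_{jk}|^{l-1}$.

*Degrees $l\ge3$.* Summing over rows gives $\|\widehat G_l-G_l\|\lesssim tl\varrho^{l-3}$. For large $n$, all the inverses $\widehat G_l^{-1}$ thus have norm at most $2\kappa$. Since $\|\widehat G_le_1-e_1\|\lesssim\varrho^{l-1}$, we obtain

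$$\|G_lv_l-e_1\|\lesssim tl\varrho^{l-3},\qquad\|v_l-e_1\|\lesssim\varrho^{l-1}. \tag{12}$$

*Degree 2.* Every column of $\widehat G_2-G_2$ has norm $O(t)$. Hence $\|(\widehat G_2-G_2)v\|\lesssim t\|v\|_1$ for all $v$, and the definition of $v_2$ gives

$$\|G_2v_2-e_1\|\lesssim\inf_v\big\{\|G_2v-e_1\|+t\|v\|_1\big\}.$$

Let $\mathsf C_m$ be the Chebyshev polynomial of degree $m$, and put

$$q_m(x)=\frac1{\cosh(a_\kappa m)}\,\mathsf C_m\Big(\frac{\kappa+1-2\kappa x/\Lambda}{\kappa-1}\Big),\qquad v=G_2^{-1}\{I_p-q_m(G_2)\}e_1.$$

Then $q_m(0)=1$ and $\|G_2v-e_1\|\le2e^{-a_\kappa m}$. The roots of $q_m$ are positive, so its coefficients alternate in sign. The columns of $G_2$ have $\ell_1$ norm at most $\Lambda$. Therefore

$$\|v\|_1\le q_m(-\Lambda)=\frac{\cosh(b_\kappa m)}{\cosh(a_\kappa m)}\le e^{(b_\kappa-a_\kappa)m}.$$

Taking $m=\lfloor\log(1/t)/b_\kappa\rfloor$ yields

$$\|G_2v_2-e_1\|\lesssim t^{\alpha(\kappa)},\qquad\|v_2\|\lesssim1. \tag{13}$$

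*Bias.* The Hermite coefficients of $K/\phi$ are the $k_l$. Hence

$$\mathbf E(wY)-\int Kf_1=\sum_{l\ge r}k_l(G_lv_l-e_1)^\top\beta_l.$$

By (11)–(13), this is $O(t^{\alpha(\kappa)})$ for $r=2$ and $O(t)$ for $r\ge3$. By (2), the smoothing bias is $O(h)$.

*Stochastic error.* By (C3), the first term in (3) contributes $O_p((nh^3)^{-1/2})=O_p(n^{-1/5})$. By (12) and (13), the series in (3) converges absolutely in $L^2$ and has bounded norm. Its product with $Y$ is then bounded in $L^{4/3}$, by Hölder's inequality.

The von Bahr–Esseen inequality [2] states that $\mathbf E|\sum_iZ_i|^{4/3}\le2\sum_i\mathbf E|Z_i|^{4/3}$ for independent centered $Z_i$. It shows that the series contributes $O_p(n^{-1/4})$. ∎

## A.3 Proof of Theorem 3

### A.3.1 Analysis of the Lasso residual

The Lasso residual is nearly uncorrelated with every nuisance variable in the population, even when $\gamma$ cannot be estimated.

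**Lemma 3.** *Let $X$ be jointly Gaussian and satisfy (C1). With probability tending to one, uniformly in $\Sigma$,*

$$\|\widehat\omega\|\le C,\qquad(\Sigma\widehat\omega)_1\ge\frac1{2\kappa},\qquad\max_{j\ge2}|(\Sigma\widehat\omega)_j|\le3\eta.$$

**Proof.** Let $s=\lfloor c_*/t^2\rfloor$ with $c_*=c_*(\kappa)$ small. The usual net bound for Gaussian sample covariance matrices [20], with a union bound over supports, shows that with probability tending to one,

$$|u^\top(\widehat\Sigma-\Sigma)v|\le\|u\|\|v\|/(4\kappa) \tag{14}$$

whenever $u$ and $v$ are jointly supported on at most $2s$ coordinates.

Fix $j\ge2$ and write $\sigma_j=\Sigma e_j$. Let $\widetilde\omega$ be the minimum norm solution of (4) under the extra constraint $\sigma_j^\top\omega=0$. Comparison with $e_1-\Sigma_{1j}e_j$ gives $\omega^\top\widehat\Sigma\omega\le2$ for both $\omega=\widehat\omega$ and $\omega=\widetilde\omega$.

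Let $\mathbf X$ be the design matrix, with columns $\mathbf X_j$. On the constraint set, $\mathbf X\omega=(\mathbf X-\mathbf X_j\sigma_j^\top)\omega$, and the matrix in parentheses is independent of $\mathbf X_j$. So $\mathbf X\widetilde\omega$ is independent of $\mathbf X_j$. A Gaussian tail bound and a union bound give $|(\widehat\Sigma\widetilde\omega)_j|\le3t$ for all $j$, with probability tending to one.

The optimality conditions for $k\ge2$ are

$$(\widehat\Sigma\widehat\omega)_k+\eta\widehat z_k=0,\qquad(\widehat\Sigma\widetilde\omega)_k+\eta\widetilde z_k=\mu\Sigma_{jk},$$

where $\widehat z$ and $\widetilde z$ are subgradients of the $\ell_1$ norm and $\mu$ is a multiplier. Taking $k=j$ gives $|\mu|\le3t+\eta\le2\eta$.

Suppose that $\widehat\omega_{-1}$ or $\widetilde\omega_{-1}$ had $s$ nonzero coordinates. Taking the Euclidean norm of its optimality conditions on those coordinates, and using (14), would give $\eta\sqrt s\le2\sqrt\kappa+2\eta\sqrt\kappa$. This fails for large $A_1$. Hence (14) applies to both solutions and to $v=\widehat\omega-\widetilde\omega$.

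By Cauchy–Schwarz, (14) and monotonicity of the subgradient,

$$\tfrac34(\sigma_j^\top v)^2\le\tfrac34v^\top\Sigma v\le v^\top\widehat\Sigma v\le|\mu|\,|\sigma_j^\top v|.$$

Since $\sigma_j^\top v=(\Sigma\widehat\omega)_j$, the third claim follows. The first follows from (14) and $\widehat\omega^\top\widehat\Sigma\widehat\omega\le2$.

Finally, the optimality conditions give $(\widehat\Sigma\widehat\omega)_1=\widehat\omega^\top\widehat\Sigma\widehat\omega+\eta\|\widehat\omega_{-1}\|_1$. By (14) and $\|\widehat\omega\|\ge1$,

$$(\Sigma\widehat\omega)_1\ge\frac{3\|\widehat\omega\|^2-\|\widehat\omega\|}{4\kappa}\ge\frac1{2\kappa}.\qquad∎$$

### A.3.2 Upper bound and limiting distribution

Condition on a first subsample that satisfies Lemma 3. Given $X_{-1}$, the pair $(X_1,D)$ is a translate of $(\delta,\delta+Z)$. Its conditional and unconditional covariance matrices therefore have eigenvalues in $[c,C]$. Also $\operatorname{Cov}(X_1,D)\ge1/(2\kappa)$.

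With probability tending to one, the second subsample estimates $\operatorname{Cov}(X_1,D)$ and both variances within $\Delta_n=\sqrt{\log n/n}\le t$. Condition on such a subsample. Then $\widehat\tau\asymp1$ and $|\operatorname{Cov}(D,F)|\lesssim\Delta_n$, and the eigenvalue bounds also hold for $(X_1,F)$. The density $\pi$ of this pair satisfies

$$\|\pi/\widehat\pi-1\|_{C^1(I\times[0,1])}\lesssim\Delta_n. \tag{15}$$

For $j\ge2$, write the law of $X_j$ given $(X_1,F)=(x,u)$ as $N(a_jx+b_ju,s_j^2)$. The normal equations give $\|a\|+\|b\|\le C$. Moreover,

$$s_j^2=\frac{\det\operatorname{Cov}\{(X_1,F)\mid X_j\}}{\det\operatorname{Cov}\{(X_1,F)\}}\in[c,1].$$

Taking covariances with $D$ gives $(\Sigma\widehat\omega)_j=a_j(\Sigma\widehat\omega)_1+b_j\operatorname{Cov}(D,F)$. Hence $\|a\|_\infty\lesssim t$.

Let $m(x,u)=\sum_{j\ge2}\mathbf E\{f_j(X_j)\mid X_1=x,F=u\}$. The conditional density of $(X_1,F)$ given $X_{-1}$ is bounded. By Bayes' formula and (11), $m$ is therefore bounded on $I\times[0,1]$.

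Now differentiate the normal density $l$ times in its mean and divide by $\phi$. For bounded means and variances in $[c,1]$, the result is bounded in $L^2(\phi)$. Cauchy–Schwarz and (11) give, on $I\times[0,1]$ and for $l\in\{1,r\}$,

$$|\partial_x^lm(x,u)|\lesssim\sum_{j\ge2}|a_j|^l\|f_j(X_j)\|\lesssim\|a\|_\infty^{l-1}\|a\|\lesssim t^{l-1}. \tag{16}$$

By (2), (15) and (16),

$$\mathbf E(wY)=\int_0^1\!\!\int K(x)\{f_1(x)+m(x,u)\}\frac{\pi(x,u)}{\widehat\pi(x,u)}\,dx\,du=\int Kf_1+O(t^{r-1}+\Delta_n).$$

Since $|w|\lesssim|K(X_1)|$, condition (C3) gives $\mathbf E(wY)^2\lesssim h^{-3}$ and $\mathbf E(wY)^4\lesssim h^{-7}$. Together with (2), this proves the upper bound.

Under the additional assumptions, the total bias is $o(h)$ and $\operatorname{Var}(wY)\ge c\,\mathbf Ew^2\gtrsim h^{-3}$. The fourth moment divided by $n\operatorname{Var}(wY)^2$ is $O(1/(nh))$, which tends to zero. This gives both Lyapunov's condition and the ratio consistency of $\widehat V$.

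### A.3.3 Lower bound

The term $n^{-1/5}$ was treated in Section 5. For the other term, put $M=\lceil t^{-2}\rceil\le n$ and $\rho=a/\sqrt M$, where $a>0$ is a small constant. Let $\psi(x)=\sin x$ if $r$ is odd, and $\psi(x)=\cos x-e^{-1/2}$ if $r$ is even. With independent standard normal $W_j$, $Z$ and $\epsilon$, set

$$X_1=\rho\sum_{j=1}^MW_j+\sqrt{1-a^2}\,Z,\qquad Y=\rho\sum_{j=1}^M\psi(W_j)+\epsilon.$$

The design $(X_1,W)$ has condition number $(1+a)/(1-a)\le\kappa$, and $f_1=0$.

In the competing model, $(X_1,Y)$ has the same law, but all other covariates are independent standard normal variables. Its first component is $\mathbf E(Y\mid X_1=x)$, namely

$$f_1(x)=M\rho\,e^{-(1-\rho^2)/2}\sin(\rho x)\quad\text{or}\quad f_1(x)=M\rho\big\{e^{-(1-\rho^2)/2}\cos(\rho x)-e^{-1/2}\big\}.$$

Thus $\|f_1\|_{C^2(I)}\lesssim M\rho^2\le1$. Taylor's formula gives

$$|\theta(f_1)|\asymp M\rho^{r+1}\asymp t^{r-1}.$$

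The response is a Lipschitz function of $(W,\epsilon)$ with a bounded constant. Gaussian concentration, applied also conditionally on $X_1$, verifies the moment conditions. After rescaling, both models belong to $\mathcal G_\kappa$.

Let $P$ be the law of the sample in the first model. Let $Q_j$ be the law obtained by deleting $W_j$ from both equations. For small $a$,

$$1+\chi^2(P\|Q_j)=\Big(\mathbf E\exp\Big\{\frac{\rho^2W_j^2}{1-a^2}+\rho^2\psi(W_j)^2\Big\}\Big)^n\le e^{Cn\rho^2}\le p^{1/10}.$$

Apply Lemma 1 with $\ell=p^{1/3}$ and $q=\lfloor(p-1)/M\rfloor$. Since $M\le p^{1/5}$, the planted mixture is within total variation distance $O(p^{-1/30})$ of the competing model. Hence $\mathcal R(\mathcal G_\kappa)\gtrsim t^{r-1}$. ∎
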